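# Minimax Concentration Bounds for Optimized Certainty Equivalent Risk Estimation in Convex Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the Optimized Certainty Equivalent (OCE) risk can be estimated when the loss distribution belongs to a given convex model. For every disutility function, we determine the minimax deviation at all small error probabilities, and the minimax mean-squared error, up to universal constants. Both are given by the Hellinger modulus of continuity, so the Donoho–Liu theorem for linear functionals extends to all OCE risks. A streaming estimator with $O(\log n)$ bits of memory attains these bounds, and it also handles Markovian samples. Finally, we show that the result depends on OCE being a minimum over a single variable. For convex programs in any fixed dimension $d\ge2$, the worst-case ratio between the minimax error and the modulus is exactly of order $\log^*n$, the iterated logarithm.

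## 1 Introduction

Risk-aware decisions are usually based on a risk measure that has to be estimated from data. Conditional Value-at-Risk (CVaR), entropic risk and mean-variance risk all belong to the family of Optimized Certainty Equivalents [2]. The OCE risk of a loss $X$ is the minimum over $\xi$ of $\xi+\mathbb E[\phi(X-\xi)]$, where $\phi$ is a convex disutility function.

Ghosh, Prashanth and Jagannathan [1] analyze a batch estimator and a stochastic approximation estimator of this quantity. They assume that $\phi$ is smooth and strongly convex and, for concentration, that $X$ is sub-Gaussian. Their work raises three questions. What is the best possible concentration bound for a given disutility and a given class of losses? Is anything lost when the samples cannot be stored? What happens for Markovian samples, a case they leave open?

**Our contributions.** We answer these questions for every disutility and every convex model satisfying a standard regularity condition. Let $\omega(r)$ be the largest difference in OCE risk between two laws of the model within Hellinger distance $r$.

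First, we show that the minimax error at confidence $1-\delta$ is of order $\omega(\sqrt{\log(1/\delta)/n})$, and that the minimax mean-squared error is of order $\omega(n^{-1/2})^2$. The constants are universal.

Next, we attain these bounds in one pass with $O(\log n)$ bits of memory. For a Markov chain with spectral gap $\gamma$, the concentration bound holds with $\gamma n$ in place of $n$.

Finally, we consider the optimal value of a convex program in $d$ variables, such as an OCE risk minimized over a decision. The modulus still determines the error up to a factor of order $\sqrt d\,\log^*n$. The factor $\log^*n$ is necessary already for CVaR minimized over one scalar decision.

**Related work.** Bounds for the sample average OCE estimator appear in [1, 3, 4, 5, 6], and stochastic approximation is studied in [1, 7]. Matching upper and lower bounds are available for CVaR in particular models [8, 9].

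Donoho and Liu [10] showed that the Hellinger modulus gives the minimax rate for linear functionals over convex models, and verified the same conclusion in three nonlinear examples. For linear functionals, universal constants were obtained in [11, 12]. An exact error exponent for the mean was obtained in [13].

Our results compare with the closest works as follows.

(i) Unlike [1, 4, 6], we impose no smoothness, curvature or Lipschitz condition, and no moment condition beyond finiteness of the objective. Our bounds are optimal in each model.

(ii) The stochastic approximation estimate of the risk in [1] evaluates $\phi$ on all past samples. Our estimator stores none of them.

(iii) Juditsky and Nemirovski [14] treat functionals whose level sets are unions of finitely many convex sets. A sublevel set of an OCE risk is in general a union of a continuum of convex sets.

(iv) Cai, Chen and Zhu [15] use local moduli to study the minimum of a convex function observed in Gaussian noise. We use the global modulus and allow an arbitrary convex sampling model.

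## 2 OCE Risk Measure

**Definition 1.** Let $\phi:\mathbb R\to\mathbb R$ be convex, with $\phi(0)=0$ and $\phi(t)\ge t$. For an integrable loss $X$ with law $P$,
$$\mathrm{oce}^\phi(P)=\inf_{\xi\in\mathbb R}\{\xi+\mathbb E_P[\phi(X-\xi)]\}.$$

The choices $t^+/(1-\alpha)$, $t+at^2$ and $(e^{at}-1)/a$ give CVaR, mean-variance risk and entropic risk, respectively.

We work in a more general setting. Let $\Xi\subset\mathbb R^d$ be closed and convex with nonempty interior, and let $f(\xi,z)$ be convex in $\xi\in\Xi$. For an observation $Z$ with law $P$ in a model $\mathcal P$, put
$$F_P(\xi)=\mathbb E_P[f(\xi,Z)],\qquad T(P)=\inf_{\Xi}F_P,\qquad G_P=F_P-T(P).$$
OCE risk is the case $d=1$ and $f(\xi,x)=\xi+\phi(x-\xi)$.

**Definition 2 (Hellinger modulus).** With $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\in[0,2]$, let
$$\omega(r)=\sup\{|T(P)-T(Q)|:\ P,Q\in\mathcal P,\ H(P,Q)\le r\}.$$

Throughout, $c$ and $C$ are positive universal constants whose values may change from line to line.

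## 3 Minimax OCE Risk Estimation and Concentration

**The estimation problem.** Given $n$ independent and identically distributed (i.i.d.) samples from an unknown $P\in\mathcal P$, define
$$R_n(\delta)=\inf\Big\{\epsilon:\ \text{some estimator }\hat T\text{ satisfies }\sup_{P\in\mathcal P}\mathbb P_P\big[|\hat T-T(P)|>\epsilon\big]\le\delta\Big\}.$$
Estimators may be randomized. We make two assumptions.

**Assumption 1.** The model $\mathcal P$ is convex. Each $F_P$ is finite and continuous, with compact sublevel sets.

**Assumption 2.** One of the following holds.

(a) $\mathcal P$ is dominated by a $\sigma$-finite measure.

(b) The sample space is Polish, $\mathcal P$ is weakly compact, and $P\mapsto F_P(\xi)$ is weakly continuous for every $\xi$.

For OCE risk, the condition on $F_P$ amounts to finiteness. Call $\phi$ *nondegenerate* if $\phi(t)>t$ for some positive and some negative $t$. In that case $F_P$ is coercive. Otherwise the OCE risk is the mean, and we may use $f(\xi,x)=x+\xi^2$.

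Assumption 2 is needed only to apply a minimax theorem. Case (a) covers all convex classes of densities. Case (b) covers tail and moment classes on which $\phi(X-\xi)$ is uniformly integrable.

**Properties of the modulus.** For $W,P\in\mathcal P$ and $\lambda\in[0,1]$, let
$$J_\lambda(W,P)=\min_\Xi\,[(1-\lambda)G_W+\lambda G_P].$$

**Lemma 1.** Under Assumption 1, for $r>0$, $s\ge0$ and $W,P,Q\in\mathcal P$,
$$\omega(s)\le(1+2s/r)\,\omega(r),\tag{1}$$
$$|J_\lambda(W,P)-J_\lambda(W,Q)|\le\big(2+4\sqrt\lambda\,H(P,Q)/r\big)\,\omega(r).\tag{2}$$
In particular,
$$J_\lambda(W,P)\le\big(2+4\sqrt\lambda\,H(W,P)/r\big)\,\omega(r).\tag{3}$$

*Proof.* See Appendix A.

By (1), $\omega$ vanishes on $(0,\infty)$ if $T$ is constant, is infinite there if $T$ is unbounded, and is positive and finite otherwise. Our upper bounds are trivial in the first two cases, so their proofs assume the third.

**Bounds for OCE risk estimation.** We first recall Le Cam's two-point bound [16]. If $H(P,Q)\le r\le1$, the two error probabilities of any test between $P^n$ and $Q^n$ add up to at least $\frac12(1-r^2/2)^{2n}\ge\frac12e^{-2nr^2}$. Hence every estimator satisfies
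$$\sup_{P\in\mathcal P}\mathbb P_P\big[|\hat T-T(P)|>\epsilon\big]\ge\tfrac14e^{-2nr^2}\qquad\text{for all }\epsilon<\omega(r)/2.\tag{4}$$
Our main result shows that this bound is tight for OCE risk.

**Theorem 1.** Let $d=1$ and suppose Assumptions 1 and 2 hold. For all $n\ge1$ and $\delta\in(0,1/8]$,
$$c\,\omega\Big(\sqrt{\tfrac{\log(1/\delta)}n}\Big)\le R_n(\delta)\le C\,\omega\Big(\sqrt{\tfrac{\log(1/\delta)}n}\Big),$$
$$c\,\omega(n^{-1/2})^2\le\inf_{\hat T}\sup_{P\in\mathcal P}\mathbb E_P\big[(\hat T-T(P))^2\big]\le C\,\omega(n^{-1/2})^2.$$
Each upper bound is attained in one pass with $O(\log n)$ bits of memory.

*Proof.* See Appendix B.

**Remark 1.** Suppose the loss is observed only through a known channel, for instance with noise or censoring, and that the laws of the observations are dominated. The theorem then holds with $H$ computed between those laws. The proof is unchanged, because it uses only that $F_P$ and the law of an observation are affine in $P$.

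As an illustration, consider the sub-Gaussian model $\mathcal P_\sigma$ of all laws with $P(|X|>t)\le2e^{-t^2/2\sigma^2}$ for every $t\geq 0$.

**Corollary 1.** Let $\phi$ be nondegenerate, with $\phi(t)=O(t^2)$ as $t\to-\infty$ and $2\sigma^2t^{-2}\log\phi(t)\to a\in[0,1)$ as $t\to\infty$. Let $\delta\le1/8$ and $u=\log(1/\delta)/n\le1$. Over $\mathcal P_\sigma$,
$$R_n(\delta)\asymp\sqrt u\quad\text{if }a<\tfrac12,\qquad R_n(\delta)=u^{1-a+o(1)}\ \text{ as }u\to0\quad\text{if }a\ge\tfrac12.$$
Here the implied constants depend on $\phi$ and $\sigma$.

*Proof.* See Appendix C.

Smooth disutilities, CVaR and entropic risk all have $a=0$. Gaussian-type deviations therefore persist far beyond the quadratic growth allowed in [1]. The exponent changes at growth $\exp(t^2/4\sigma^2)$.

## 4 Streaming OCE Risk Estimation

A streaming estimator with $m$ bits has $2^m$ states. Its next state is a function of the current state and the current sample, and its output is a function of the final state. These functions may depend on $f$, $\mathcal P$, $n$ and the tuning parameters.

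**The estimator.** Let $d=1$ and fix $r\in(0,1]$. Rescale and shift $f$ so that $\omega(r)=1$ and $\inf_{\mathcal P}T=0$. Then $T\le4/r$ by (1).

The estimator is a sequence of tests between convex sets, in the tradition of Le Cam and Birgé [16, 17]. We use the following form, which is close to the bias–variance duality in [12].

**Lemma 2.** Suppose Assumption 2 holds. Let $A,B\subset\mathcal P$ be nonempty and convex, and weakly closed in case (b). Suppose $H(P,Q)\ge R>0$ for all $P\in A$ and $Q\in B$. Then there are a measurable $g$ with $|g|\le1$ and a number $t_g$ such that, for all such $P$ and $Q$,
$$\mathbb E_Pg-t_g\ge\tfrac12\mathbb E_Pg^2+\tfrac16R^2,\qquad t_g-\mathbb E_Qg\ge\tfrac12\mathbb E_Qg^2+\tfrac16R^2.$$

*Proof.* See Appendix D.

Let $n_0=n/(2C_0)$, where $C_0$ is the universal constant in (7) below. For sets at distance at least $\kappa r$, with $\kappa\ge1$, the routine $\mathrm{Test}(A,B,\kappa)$ works as follows. It averages $g$ over the next $\lceil n_0/\kappa\rceil$ samples, rounding each value to a multiple of $r^2/12$. It rejects $B$ if the average exceeds $t_g$, and rejects $A$ otherwise. If one of the sets is empty, that set is rejected without sampling.

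Neither the minimizer of $F_P$ nor the value of $F_P$ at a fixed point need be estimable. We therefore search among points that the model itself supplies.

**Lemma 3.** Under Assumption 1 and the normalization above, the following hold.

(i) Let $x\in\Xi$ and $D\ge\Delta\ge12$. Put
$$\mathcal C=\{P\in\mathcal P:G_P(x)\le D\},\quad I_P=\{\xi:G_P(\xi)\le\Delta\},\quad\mathcal C^+=\{P\in\mathcal C:I_P\subset(x,\infty)\}.$$
For some $0\le M\le2+2(D/\Delta)\log(1/r)$, there are *witnesses* $W_1,\dots,W_M\in\mathcal C^+$ whose intervals $I_{W_j}=[l_j,u_j]$ are disjoint and in increasing order. There are also points $y_j\in I_{W_j}$ such that every $I_P$ with $P\in\mathcal C^+$ contains some $y_j$. Moreover,
$$l_{j+1}-x\ge\exp(\Delta/D)\,(l_j-x).$$
The mirror statement holds to the left of $x$.

(ii) There are a point $x_0$ and a set $\Gamma\ni x_0$ of at most $C/r^2$ points such that $G_P(x_0)\le12/r$ and $\min_\Gamma G_P\le12$ for all $P\in\mathcal P$.

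*Proof.* See Appendix E.

We use three subroutines. For a current integer range $[a,b]$, write $s=b-a$, $i=a+\lfloor s/3\rfloor$ and $k=b-\lfloor s/3\rfloor$.

*Locate$(x,D)$.* Apply Lemma 3(i) with $\Delta=D/4$, and let $e_j^*$ minimize $F_{W_j}$. Start from $[a,b]=[1,M]$. While $s\ge48$, put $K=(l_k-x)/(l_{i+2}-x)$ and run Test with
$$A=\{P\in\mathcal C:F_P(l_k)-F_P(x)\ge KD/8\},\quad B=\{Q\in\mathcal C:F_Q(e_k^*)\le F_Q(x)\},\quad\kappa=\frac{D\sqrt K}{64}.$$
Set $a\leftarrow i+1$ if $A$ is rejected, and $b\leftarrow k$ otherwise. At the end keep $y_a,\dots,y_b$. Repeat to the left of $x$, and return all the points kept.

*Prune$(S,D)$.* Put $\eta=D/1600$. While $|S|\ge3$, take its three smallest points $x<y<z$ and run Test with
$$A=\{P:F_P(x)\le F_P(y)-\eta\},\quad B=\{Q:F_Q(z)\le F_Q(y)-\eta\},\quad\kappa=\eta/8.$$
Delete $x$ if $A$ is rejected, and delete $z$ otherwise.

*Value$(x)$.* Start from $[a,b]=[0,\lceil4/r\rceil]$. While $s\ge12$, run Test with
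$$A=\{P:F_P(x)\le i\},\quad B=\{Q:T(Q)\ge k\},\quad\kappa=s/8.$$
Set $a\leftarrow i$ if $A$ is rejected, and $b\leftarrow k$ otherwise. Return $b$.

Value follows the binary search of [10]. Three-point comparisons like those in Prune are familiar from noisy convex optimization [18]. The new step is Locate: inequality (2), applied with a witness, makes its early tests cheap enough that no logarithmic factor is lost.

> **Algorithm 1: Streaming OCE estimator**
>
> 1. Set $S=\{x_0\}$ and $D=12/r$.
> 2. While $D\ge D_*:=25600$:
>    - Run Locate$(x,D)$ for each of the at most two points $x$ currently in $S$.
>    - For each point returned, add to $S$ the nearest point of $\Gamma$ weakly to its left and the nearest weakly to its right, when they exist.
>    - Run Prune$(S,D)$, and then halve $D$.
> 3. Output $\hat T=\min_{x\in S}\mathrm{Value}(x)$.

**Results.** We state the guarantees in the original units.

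**Theorem 2.** Let $d=1$ and $r\in(0,1]$, and suppose Assumptions 1 and 2 hold. Algorithm 1 uses $O(\log n)$ bits and at most $n$ i.i.d. samples. For all $P\in\mathcal P$,
$$\mathbb P_P\big[|\hat T-T(P)|>C\omega(r)\big]\le C\exp(-cnr^2).$$
When $nr^2$ is below a universal constant, the bound is vacuous and we output a constant instead.

*Proof.* See Appendix F.

**Theorem 3.** In the setting of Theorem 2, let the samples form a stationary Markov chain with invariant law $P\in\mathcal P$. Suppose its transition operator has norm at most $1-\gamma$ on the mean-zero functions in $L^2(P)$, where $\gamma\in(0,1]$ is known. Then a streaming estimator with $O(\log n)$ bits satisfies
$$\mathbb P\big[|\hat T-T(P)|>C\omega(r)\big]\le C\exp(-c\gamma nr^2).$$

*Proof.* See Appendix G.

**Remark 2.** The dependence on $\gamma$ is optimal in every model. Consider the chain that redraws from $P$ with probability $\gamma$ and otherwise stays put. With probability at least $1/2$ it uses at most $1+2\gamma n$ draws. So (4) holds with right-hand side $\frac18e^{-2(1+2\gamma n)r^2}$.

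## 5 Application: Estimating the Minimal OCE Risk

Suppose the loss $\ell(x,Z)$ is convex in a decision $x\in\mathbb R^{d-1}$, and $\phi$ is nondecreasing. The minimal OCE risk is then $T(P)$ for the jointly convex function
$$f((x,\xi),z)=\xi+\phi(\ell(x,z)-\xi).$$
Let $\tau_0=1$ and $\tau_{k+1}=2^{\tau_k}$, and define $\log^*t=\min\{k:\tau_k\ge t\}$.

**Theorem 4.** Let $d\ge1$ and suppose Assumptions 1 and 2(a) hold. Let $r\in(0,1]$, $\delta\in(0,1/8]$ and $L=\max\{1,\log^*(1/r)\}$. If $n\ge Cd\,r^{-2}\log(1/\delta)$, then
$$R_n(\delta)\le92\sum_{k=0}^L\omega(r/\tau_k).$$
Consequently, for all $n$,
$$R_n(\delta)\le C(1+\log^*n)\,\omega\Big(\sqrt{\tfrac{d\log(1/\delta)}n}\Big).$$

*Proof.* See Appendix H.

If $\omega(s)\le\beta s^\alpha$ for some $\alpha>0$, the sum is at most $C_\alpha\beta r^\alpha$ and the iterated logarithm disappears. In general it cannot be removed.

**Theorem 5.** For every $n$ with $\log^*n\ge5$, there are a convex model on a finite sample space and a loss $\ell(x,z)$, convex in a scalar $x$ from a compact interval, such that $T(P)=\min_x\mathrm{CVaR}_{1/2}(\ell(x,Z))$ satisfies
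$$\omega(n^{-1/2})\le2\qquad\text{and}\qquad R_n(2/5)\ge\tfrac12(\log^*n-4).$$

*Proof.* See Appendix I.

Together, Theorems 1, 4 and 5 give a dichotomy. Over all dominated problems in dimension $d$ that satisfy Assumption 1 and have $0<\omega<\infty$,
$$\sup\frac{R_n(1/8)}{\omega(n^{-1/2})}=\begin{cases}\Theta(1),&d=1,\\ \Theta_d(\log^*n),&d\ge2.\end{cases}$$

## 6 Conclusions and future work

We showed that the hardest pair of laws in a convex model determines the difficulty of OCE risk estimation, and that logarithmic memory suffices to attain this bound. One additional optimization variable creates a worst-case gap of order $\log^*n$.

Our estimators know the model, and our constants are not optimized. We bound the data-dependent memory, but not the cost of computing the test functions. Efficient implementations, adaptation to the model, and a streaming version of Theorem 4 remain open.

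## A Proof of Lemma 1

Let $p,q$ be densities of $P,Q$, and put $p_\theta=p\cos^2\theta+q\sin^2\theta$ for $\theta\in[0,\pi/2]$. Cauchy–Schwarz gives
$$\sin\theta\cos\theta\,(\sqrt p+\sqrt q)\le\sqrt{p_\theta}.$$
Hence $|\partial_\theta\sqrt{p_\theta}|\le|\sqrt p-\sqrt q|$, and $H(P_\theta,P_{\theta'})\le|\theta-\theta'|\,H(P,Q)$.

If $H(P,Q)\le s$, split $[0,\pi/2]$ into $1+\lfloor2s/r\rfloor$ equal pieces. The endpoints of each piece lie in $\mathcal P$ and are within distance $r$. This proves (1).

Next, note that
$$J_\lambda(W,P)=T((1-\lambda)W+\lambda P)-(1-\lambda)T(W)-\lambda T(P).$$
By joint convexity of $H^2$, the mixtures $(1-\lambda)W+\lambda P$ and $(1-\lambda)W+\lambda Q$ are within distance $\sqrt\lambda\,H(P,Q)$. So the left side of (2) is at most
$$\omega\big(\sqrt\lambda\,H(P,Q)\big)+\lambda\,\omega\big(H(P,Q)\big).$$
Applying (1) gives (2). Taking $Q=W$ gives (3). ∎

## B Proof of Theorem 1

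We use Theorem 2, which is proved independently in Appendix F.

**Deviations.** Put $s=\sqrt{\log(1/\delta)/n}$. For $r=\min\{1,s/3\}$, the right side of (4) is at least $\delta^{2/9}/4>\delta$. Thus $R_n(\delta)\ge\omega(r)/2\ge c\,\omega(s)$, by (1) and $H\le\sqrt2$.

For the upper bound, take $r=C's$ with $C'$ a large universal constant. If $r\le1$, apply Theorem 2 and (1). If $r>1$, the constant estimate $\inf T$ has error at most $\omega(\sqrt2)\le C\omega(s)$.

**Mean-squared error.** The lower bound follows from (4) with $r=n^{-1/2}$. For the upper bound we combine several resolutions, in the manner of Lepski's method.

Let $w=\omega(n^{-1/2})$ and $m=\lfloor\log_2\sqrt n\rfloor$, and assume $\inf T=0$. For $j=m,\dots,0$, run Algorithm 1 with $r_j=2^j/\sqrt n$ on $\lfloor2^{-j-1}n\rfloor$ fresh samples. Round its output $\hat T_j$ to a multiple of $w$.

Put $\epsilon_j=C'2^jw$ for a large universal integer $C'$. By (1) and Theorem 2, we have $\omega(\sqrt2)\le\epsilon_{m+1}$ and
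$$\mathbb P_P\big[|\hat T_j-T(P)|>\epsilon_j\big]\le C\exp(-c2^j).$$

Set $S_{m+1}=0$, and let $S_j$ be the projection of $\hat T_j$ onto $[S_{j+1}-\epsilon_{j+1},\,S_{j+1}+\epsilon_{j+1}]$. If runs $m,\dots,j$ all succeed, induction gives $|S_j-T(P)|\le\epsilon_j$. In every case $|S_0-S_j|\le2\epsilon_j$. Hence
$$\mathbb P_P\big[|S_0-T(P)|>3\epsilon_j\big]\le C\exp(-c2^j)\qquad(0\le j\le m),$$
and the error never exceeds $3\epsilon_{m+1}$. Summing over $j$ gives $\mathbb E_P[(S_0-T(P))^2]\le Cw^2$.

Only $j$ and $S_j$ are carried from one run to the next, and they take $O(\log n)$ bits. ∎

## C Proof of Corollary 1

Constants in this proof may depend on $\phi$, $\sigma$ and the exponent $v$ below.

The model $\mathcal P_\sigma$ is convex and weakly compact. Let $v\in(1,2]$ with $av<1$. Then $\mathbb E_P|f(\xi,X)|^v$ is bounded uniformly over $P$ and over $\xi$ in bounded sets. This gives Assumptions 1 and 2(b).

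The function $\psi(t)=\phi(t)-t$ is coercive, and Jensen's inequality gives $F_P(\xi)\ge\mathbb E_PX+\psi(\mathbb E_PX-\xi)$. Since $F_P(0)$ and $\mathbb E_PX$ are bounded, all minimizers lie in a fixed interval $[-b,b]$.

By Hölder's inequality and $|p-q|\le p+q$,
$$|T(P)-T(Q)|\le\sup_{|\xi|\le b}\int|f(\xi,\cdot)|\,|p-q|\le C\Big(\int\frac{(p-q)^2}{p+q}\Big)^{1-1/v}\le C\,H(P,Q)^{2-2/v}.$$
Take $v=2$ if $a<1/2$, and let $v\uparrow1/a$ otherwise.

For the lower bounds, $T$ is nonconstant, so (1) gives $\omega(r)\ge cr$ for $r\le1$. Next, let $h=r^2/2$ and $t=\sigma\sqrt{2\log(1/h)}$. Let $Q$ put mass $h$ at $t$ and the rest at $0$. Then $Q\in\mathcal P_\sigma$, and $Q$ is within distance $r$ of the point mass at $0$, whose risk is $0$. Since $f(\xi,0)\ge0$, for small $r$ and $a\ge 1/2$ we have
$$T(Q)\ge h\,(\phi(t-b)-b)=r^{2-2a+o(1)}.$$
Theorem 1 completes the proof. ∎

## D Proof of Lemma 2

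Define
$$\Psi(g;P,Q)=\mathbb E_P[g-g^2/2]-\mathbb E_Q[g+g^2/2].$$
This is concave in $g$ and affine in $(P,Q)$. For $g=(p-q)/(p+q)$, it equals $\frac12\int(p-q)^2/(p+q)\ge R^2/2$.

Ky Fan's theorem [19] permits exchanging the supremum and infimum of a concave–convex function on convex sets when one set is compact and the function is appropriately semicontinuous on it.

In case (a), let $\nu$ be a dominating probability measure. The set $\{|g|\le1\}$ is weakly compact in $L^2(\nu)$. On this set $\Psi$ is concave and norm-continuous, hence weakly upper semicontinuous.

In case (b), restrict to continuous $g$ with $|g|\le1$. By density in $L^2(P+Q)$, this does not change $\sup_g\Psi$. For such $g$, the function $\Psi$ is continuous on the compact set $A\times B$.

In both cases, some $g$ satisfies $\inf_{A\times B}\Psi\ge R^2/3$. Take $t_g$ midway between $\sup_B\mathbb E_Q[g+g^2/2]$ and $\inf_A\mathbb E_P[g-g^2/2]$. ∎

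## E Proof of Lemma 3

(i) Translate so that $x=0$. Let $P\in\mathcal C^+$, write $I_P=[l_P,u_P]$, and let $e^*>0$ minimize $F_P$. Convexity gives $G_P((1-\Delta/D)e^*)\le\Delta$. Hence $l_P\le\exp(-\Delta/D)\,u_P$, which yields the stated growth along any increasing family of disjoint intervals.

Convexity also gives
$$G_P(\xi)\ge\Delta\,\frac{\xi-e^*}{y-e^*}\ge\Delta\,\frac\xi y\qquad\text{whenever }u_P<y\le\xi.\tag{5}$$

Consider any $W_1,\dots,W_M\in\mathcal C^+$ with disjoint increasing intervals, where $M\ge2$. Put $K=l_M/l_2$ and $\lambda=1/(2K)$. For $\xi\ge l_M$, inequality (5) gives $\lambda G_{W_1}(\xi)\ge\Delta/2$. For $\xi<l_M$, we have $(1-\lambda)G_{W_M}(\xi)\ge\Delta/2$. By (3),
$$6\le\Delta/2\le J_\lambda(W_M,W_1)\le2+\frac4{r\sqrt K}.$$
Thus $\exp((M-2)\Delta/D)\le K\le r^{-2}$, which is the bound on $M$.

Choose a disjoint family of maximum size $M$. We use the classical fact, due to Gallai, that a finite family of compact intervals with no $M+1$ disjoint members can be pierced by $M$ points. Any finite subfamily containing the witnesses' intervals is therefore pierced by $M$ points, necessarily one in each $I_{W_j}$. Compactness of $\prod_jI_{W_j}$ gives points that pierce the whole family.

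(ii) By (3), $J_{1/2}(P,Q)\le6/r$. So the compact intervals $\{G_P\le12/r\}$ intersect pairwise, and they have a common point $x_0$. Let $\Gamma$ consist of $x_0$ and the points from (i) on both sides of $x_0$, with $D=12/r$ and $\Delta=12$. ∎

## F Proof of Theorem 2

Every tested set is an intersection of $\mathcal P$ with closed linear constraints on the values $F_P(\xi)$. It is therefore convex, and weakly closed under Assumption 2(b).

**Step 1: The tested sets are at distance at least $\kappa r$.** Fix $P\in A$ and $Q\in B$.

In Locate, $k-i\ge s/3$, so Lemma 3 gives
$$K\ge\exp(s/12-1/2)\ge32.\tag{6}$$
Put $\lambda=1/K$. By convexity, $G_P\ge KD/8$ on $[l_k,\infty)$. Also $G_{W_k}\ge D/4$ on $(-\infty,l_k)$. Hence $J_\lambda(W_k,P)\ge D/8$. On the other hand,
$$J_\lambda(W_k,Q)\le\lambda G_Q(e_k^*)\le D/K\le D/32.$$
By (2), $3D/32\le2+4H(P,Q)/(r\sqrt K)$. Since $D\ge64$, this gives $H(P,Q)\ge rD\sqrt K/64$.

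In Prune, convexity gives $G_P\ge\eta$ on $[y,\infty)$ and $G_Q\ge\eta$ on $(-\infty,y]$. By (3),
$$\eta/2\le J_{1/2}(P,Q)\le2+3H(P,Q)/r.$$
Since $\eta\ge16$, this gives $H(P,Q)\ge r\eta/8$.

In Value, $s/3\le T(Q)-T(P)\le1+2H(P,Q)/r$ by (1). Since $s\ge12$, this gives $H(P,Q)\ge rs/8$.

In all three cases $\kappa\ge1$.

**Step 2: Correctness.** Let $P$ now denote the true law, and suppose no test rejects a set containing $P$. We show that $\min_SG_P\le D$ is an invariant of the main loop. It holds initially by Lemma 3(ii).

Take $x\in S$ with $G_P(x)\le D$. Either $G_P(x)\le D/4$, or $I_P$ lies on one side of $x$. In the second case, assume by symmetry that $P\in\mathcal C^+$, and let $j$ be the largest index with $y_j\in I_P$. Consider a test in Locate$(x,D)$.

- If $j\le i$, then $u_P<y_{i+1}<l_{i+2}$. By (5), $F_P(l_k)-F_P(x)\ge KD/4-D\ge KD/8$. So $P\in A$.
- If $j>k$, then $x<e_k^*<y_j$ and $F_P(y_j)<F_P(x)$. By convexity, $P\in B$.

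Thus $j$ stays in $[a,b]$, and Locate returns $y_j$.

Some point of $\Gamma$ has $G_P\le12\le D/4$. One of the two neighbors of $y_j$ in $\Gamma$ lies between $y_j$ and that point, so it also has $G_P\le D/4$.

Before pruning, therefore, $\min_SG_P\le D/4$ and $|S|\le2+4\cdot48\cdot2<400$. Each deletion raises this minimum by at most $\eta$, because the middle point is kept. After pruning, the minimum is at most $D/4+400\eta=D/2$. This proves the invariant.

In Value$(x)$, the inequalities $a\le F_P(x)$ and $T(P)\le b$ are preserved. Hence
$$T(P)\le\mathrm{Value}(x)\le F_P(x)+12.$$
It follows that $0\le\hat T-T(P)\le D_*+12$.

**Step 3: Number of samples.** In one call to Locate the values of $s$ are distinct integers, so (6) gives $\sum1/\kappa\le C/D$. The same bound holds for one call to Prune. The values $D\ge D_*$ form a geometric sequence. In Value, each test multiplies $s$ by at most $3/4$. So on every run, correct or not,
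$$\sum_{\text{tests}}1/\kappa\le C_0\tag{7}$$
for a universal constant $C_0$.

There are at most $N=C\log^2(2/r)$ tests. The algorithm therefore reads at most $C_0n_0+N=n/2+N$ samples. This is at most $n$ once $nr^2$ exceeds a universal constant.

**Step 4: Error probability.** For $|g|\le1$, Bernstein's inequality for the average $\bar g_m$ of $m$ samples gives
$$\mathbb P_P\big[|\bar g_m-\mathbb E_Pg|\ge t\big]\le2\exp\Big(-\frac{cmt^2}{\mathbb E_Pg^2+t}\Big).\tag{8}$$
By Lemma 2, and allowing for rounding, rejecting a set that contains $P$ requires a deviation of at least $t=\frac12\mathbb E_Pg^2+\kappa^2r^2/12$. Conditionally on the past, this has probability at most
$$2\exp(-c\kappa n_0r^2)\le2\kappa^{-1}\exp(-cn_0r^2),\tag{9}$$
where we used $cn_0r^2\ge1$. Summing with (7), the probability of any wrong rejection is at most $2C_0\exp(-cn_0r^2)$.

**Step 5: Memory.** Points returned by Locate are replaced at once by their neighbors in $\Gamma$. The state then consists of the stage number, a bounded number of indices into $\Gamma$, the range $[a,b]$, counters, and one rounded sum. Since $1/r\le\sqrt n$, each takes $n^{O(1)}$ values. ∎

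## G Proof of Theorem 3

Keep every $\lceil1/\gamma\rceil$-th sample. The resulting chain has length $n'\ge\gamma n/2-1$, and its operator norm on mean-zero functions is at most $1/2$. We may assume that $n'r^2$ exceeds a large constant.

The thinned chain has pseudo-spectral gap $\gamma_{\rm ps}\ge3/4$. Paulin's Bernstein inequality [20] states that, for a stationary chain and $|g-\mathbb Eg|\le2$,
$$\mathbb P\big[|\bar g_m-\mathbb Eg|\ge t\big]\le2\exp\Big(-\frac{\gamma_{\rm ps}\,m^2t^2}{8(m+1/\gamma_{\rm ps})\operatorname{Var}(g)+40mt}\Big).$$
So (8) and (9) hold for any fixed test on any fixed block of the thinned chain.

Run Algorithm 1 with budget $n'$, skipping $q$ thinned samples before each test. Index the possible calls to Test by the time and memory state $u$ at which they begin. There are at most $(n')^C$ such indices. Choose $q=O(\log n')$ with $2^q\ge(n')^C$. The skips use $O(\log^3n')$ samples in total, which fits in the budget.

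Let $E_u$ be the event that call $u$ occurs. Let $B_u$ be the event that its test rejects a set containing $P$ on the corresponding block. Condition $E_u$ on the last sample before the skip, and $B_u$ on the first sample after it. The Markov property and the operator bound give
$$\mathbb P[E_u\cap B_u]\le\mathbb P[E_u]\,\mathbb P[B_u]+2^{-q}\sqrt{\mathbb P[B_u]}.$$
By (7) and (9), the first terms sum to at most $C\exp(-cn'r^2)$. By (9) and the choice of $q$, so do the second terms. Steps 1, 2 and 5 of Appendix F apply as before. ∎

## H Proof of Theorem 4

Put $\Omega=\sum_{k=0}^L\omega(r/\tau_k)$. We first treat a random $P$ drawn from a finitely supported prior on $\mathcal P$. The idea is to replace the minimizer of $F_P$ by near-minimizers that carry less and less information about $P$.

Let $\mathcal D$ denote the samples read so far. Let $U$ be a random point of $\Xi$ such that, given $P$, future samples are independent of $(U,\mathcal D)$. Write
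$$\bar P=\mathbb E[P\mid\mathcal D],\qquad P_U=\mathbb E[P\mid U,\mathcal D].$$
Both belong to $\mathcal P$. We will use
$$\mathbb E\,T(P_U)\le\mathbb E\,F_{P_U}(U)=\mathbb E\,F_P(U).\tag{10}$$
All minimizers are chosen with least norm, which makes them measurable.

**Step 1: Reading samples.** Suppose the conditional mutual information satisfies $I(U;P\mid\mathcal D)\le I_0$. For fresh samples $Z_1,\dots,Z_m$, the chain rule and data processing give
$$\sum_{j=0}^{m-1}I(U;Z_{j+1}\mid\mathcal D,Z_1,\dots,Z_j)\le I_0.$$
Choose $j$ whose term is at most $I_0/m$, and append $Z_1,\dots,Z_j$ to $\mathcal D$. That term now equals $\mathbb E\,\mathrm{KL}(P_U\|\bar P)$. Hence
$$\mathbb E\,H^2(P_U,\bar P)\le I_0/m.$$
This use of the chain rule follows [21].

**Step 2: Reducing information.** Let $\lambda\in(0,1)$ and $\rho>0$ satisfy $\lambda\,\mathbb EH^2(P_U,\bar P)\le\rho^2$. Put $w=\omega(\rho)$. We construct $U'$ with
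$$\mathbb EF_P(U')\le\mathbb EF_P(U)+9w,\qquad I(U';P\mid\mathcal D)\le d\,(1+\log(1/\lambda)).\tag{11}$$

Let $V$ minimize $(1-\lambda)F_{P_U}+\lambda F_{\bar P}$. By (3),
$$\lambda\,\mathbb EG_{\bar P}(V)\le\mathbb EJ_\lambda(P_U,\bar P)\le6w.\tag{12}$$
Put $\beta=\lambda d/(6w)$. Given $\mathcal D$, use fresh randomness to draw $Y$ with density proportional to $\exp(-\beta G_{\bar P})$ on $\Xi$. Set
$$U'=(1-\lambda)V+\lambda Y.$$

We need the standard bound $\mathbb E[G_{\bar P}(Y)\mid\mathcal D]\le d/\beta$ (cf. [22]). To see it, let $\mathcal N(\beta)=\int_\Xi\exp(-\beta G_{\bar P})$, which is finite by coercivity and convexity. Contracting $\Xi$ toward a minimizer by a factor $s<1$ gives $\mathcal N(\beta)\ge s^d\mathcal N(s\beta)$. Jensen's inequality then gives
$$(1-s)\,\beta\,\mathbb E[G_{\bar P}(Y)\mid\mathcal D]\le d\log(1/s).$$
Let $s\uparrow1$.

Using convexity, conditioning, and this bound,
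$$\begin{aligned}\mathbb EF_P(U')&\le\mathbb E\big[(1-\lambda)F_{P_U}(V)+\lambda T(\bar P)\big]+6w\\&\le\mathbb E\,T\big((1-\lambda)P_U+\lambda\bar P\big)+6w\\&\le\mathbb E\,T(P_U)+\mathbb E\,\omega\big(\sqrt\lambda\,H(P_U,\bar P)\big)+6w.\end{aligned}$$
The middle term is at most $3w$ by (1). With (10), this proves the first part of (11).

Given $(V,\mathcal D)$, the point $U'$ is independent of $P$. The logarithm of the ratio of its conditional density to the density of $Y$, evaluated at $U'$, equals
$$d\log(1/\lambda)+\beta\big(G_{\bar P}(U')-G_{\bar P}(Y)\big)\le d\log(1/\lambda)+\beta G_{\bar P}(V).$$
The expectation of the left side bounds $I(U';V\mid\mathcal D)$, and hence $I(U';P\mid\mathcal D)$. Now (12) gives the second part of (11).

**Step 3: Iteration.** For $k=L,\dots,0$, we arrange that
$$\mathbb EH^2(P_U,\bar P)\le6\tau_k^2r^2.\tag{13}$$
For $k=L$, take no samples and let $U$ minimize $F_P$. Then (13) holds because $\tau_Lr\ge1$.

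Given (13) for some $k\ge1$, apply Step 2 with $\lambda=1/(6\tau_k^4)$ and $\rho=r/\tau_k$, and replace $U$ by $U'$. The information is then at most
$$d\,(1+\log6+4\tau_{k-1}\log2)\le6d\,\tau_{k-1}.$$
Step 1 with $m=\lceil d/(r^2\tau_{k-1})\rceil$ gives (13) for $k-1$. In total, at most $2d/r^2$ samples are read.

At the end, let $\hat x$ minimize $F_{\bar P}$. This point depends only on the data and the prior. By (1), (10) and (13),
$$\mathbb EF_P(\hat x)=\mathbb E\,T(\bar P)\le\mathbb EF_P(U)+6\,\omega(r).$$
Adding the losses in (11) gives $\mathbb EG_P(\hat x)\le9\Omega$.

**Step 4: Estimating the value.** The prior has finite support and each $F_P$ is continuous. We may therefore round $\hat x$ to a countable set so that $\mathbb EG_P(\hat x)\le10\Omega$. Then $G_P(\hat x)\le80\Omega$ with probability at least $7/8$.

The analysis of Value in Appendix F does not use $d=1$. With $C/r^2$ fresh samples, Value$(\hat x)$ lies in $[T(P),\,F_P(\hat x)+12\omega(r)]$ with probability at least $7/8$. So with $Cd/r^2$ samples, every finitely supported prior has Bayes risk at most $1/4$ for the loss $\mathbf 1\{|t-T(P)|>92\Omega\}$.

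We now use Le Cam's minimax theorem [16]. For a dominated experiment, a compact metric action space and a bounded loss that is lower semicontinuous in the action, the minimax risk over randomized rules is attained and equals the supremum of the Bayes risks over finitely supported priors. With action space $[\inf T,\sup T]$, this gives an estimator whose error exceeds $92\Omega$ with probability at most $1/4$ under every $P$.

The median of $\lceil8\log(1/\delta)\rceil$ independent copies proves the first claim. For the second, take $r=\sqrt{Cd\log(1/\delta)/n}$ and use (1). If this $r$ exceeds $1$, use a constant estimate. ∎

## I Proof of Theorem 5

**Parameters.** Let $L=\log^*n-4$ and $N_0=1$. Define
$$N_k=2^{500N_{k-1}^4},\qquad b_k=12N_{k-1}^2,\qquad z_k=N_k^{-2}.$$
The numbers $a_k=2048N_k^4$ satisfy $a_0\le\tau_4$ and $a_k\le2^{a_{k-1}}$. Hence
$$\Big(\sum_{k=1}^Lb_k\Big)^2\le576N_{L-1}^4\le\tau_{L+3}<n.\tag{14}$$

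**The model.** For $1\le k\le L$, split $[0,1)$ into $N_k$ equal half-open cells. These partitions are nested. Let $\Theta=\{j/N_L:0\le j<N_L\}$, and let $v_k(\theta)$ be the level-$k$ cell containing $\theta$.

An observation is $Z=(\zeta,Y)$, where $\zeta$ has one sign $\zeta_v$ for each cell $v$. Under $P_\theta$, the vector $\zeta$ has density
$$p_\theta(\zeta)=1+n^{-1/2}\sum_{k=1}^Lb_k\,\zeta_{v_k(\theta)}$$
with respect to the uniform law $\nu$. This density is nonnegative by (14).

Put $\eta=1/(100n)$. Independently of $\zeta$, the variable $Y$ has the following law.

| Value | $-1$ | $\theta$ | $2$ | $3-\theta$ |
|---|---|---|---|---|
| Probability | $\frac12-\eta$ | $2\eta$ | $\frac12-2\eta$ | $\eta$ |

Let $\mathcal P$ consist of all mixtures $P_\mu=\sum_\theta\mu(\theta)P_\theta$.

**The loss.** Put $m(\mu)=\min_t\mathbb E_\mu|\theta-t|$. The function $t+2\mathbb E(Y-t)^+$ is minimized at the medians of $Y$, which lie in $[0,1]$. On that interval, direct computation gives
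$$t+2\,\mathbb E_{P_\mu}(Y-t)^+=2-2\eta+2\eta\,\mathbb E_\mu|\theta-t|.$$
So $\tilde Y=(Y-2+2\eta)/(2\eta)$ satisfies $\mathrm{CVaR}_{1/2}(\tilde Y)=m(\mu)$.

Let $\Lambda$ be the piecewise linear function on $[0,1]$ with $\Lambda(0)=-L-1$ and $\Lambda(z_k)=-k$ for $0\le k\le L$. It is increasing and concave, with slopes at most $1/z_L$. For $x\in[0,1/z_L]$, define
$$h(x)=\max_{z\in[0,1]}\{\Lambda(z)-xz\},\qquad\ell(x,Z)=h(x)+x\tilde Y.$$
This loss is convex in $x$, and Assumptions 1 and 2(a) hold. By concave duality,
$$T(P_\mu)=\min_x\{h(x)+x\,m(\mu)\}=\Lambda(m(\mu)).$$

**The modulus is small.** Suppose $H(P_\mu,P_{\mu'})\le n^{-1/2}$. For a level-$k$ cell $v$, we have $\mathbb E_{P_\mu}\zeta_v=n^{-1/2}b_k\,\mu(v)$. Since total variation is at most $H$,
$$|\mu(v)-\mu'(v)|\le2/b_k.$$

Suppose $m(\mu)\le z_k$ for some $k\ge1$, and let $t$ be a median of $\mu$. By Markov's inequality, $\mu(|\theta-t|>1/N_k)\le1/N_k$. The interval $[t-1/N_k,\,t+1/N_k]$ meets at most three level-$k$ cells. Their points are within $2/N_k$ of $t$, and their union has $\mu'$-mass at least $1-1/N_k-6/b_k$. Therefore
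$$m(\mu')\le3/N_k+6/b_k\le z_{k-1}.$$

Now let $k\in\{0,\dots,L\}$ be the largest index with $T(P_\mu)\le-k$. Then $T(P_\mu)\ge-k-1$. Also $T(P_{\mu'})\le-k+1$, by the last display if $k\ge1$ and trivially if $k=0$. By symmetry, $\omega(n^{-1/2})\le2$.

**Estimation is hard.** Let $\bar\mu$ be uniform on $\Theta$. Then $m(\bar\mu)=1/4$, so $T(P_{\bar\mu})\ge-1$. In contrast, $T(P_\theta)=-L-1$ for every $\theta$. We compare $P_{\bar\mu}^n$ with $\mathbb E_{\theta\sim\bar\mu}P_\theta^n$.

Replace each $Y$ by an independent uniform point of $\{-1,2\}$. This changes each of the two laws by at most $3n\eta=0.03$ in total variation. It remains to compare the laws of the signs.

For independent $\theta,\theta'\sim\bar\mu$, put
$$\rho=\int p_\theta\,p_{\theta'}\,d\nu=1+\frac1n\sum_{k=1}^Lb_k^2\,\mathbf 1\{v_k(\theta)=v_k(\theta')\}.$$
The $\chi^2$-divergences of the two sign laws from $\nu^n$ are $(\mathbb E\rho)^n-1$ and $\mathbb E\rho^n-1$. The first is at most the second, by Jensen's inequality. Splitting according to the deepest common cell of $\theta$ and $\theta'$ gives
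$$\mathbb E\rho^n-1\le\sum_{k=1}^L\frac1{N_k}\exp\Big(\sum_{j\le k}b_j^2\Big)\le\sum_{k\ge1}\exp\big((288-500\log2)\,N_{k-1}^4\big)<10^{-4}.$$
So each sign law is within $0.005$ of $\nu^n$ in total variation, and the two original laws are within $0.07$ of each other.

The values of $T$ under the two hypotheses differ by at least $L$. Every estimator therefore errs by at least $L/2$ with probability at least $(1-0.07)/2>2/5$ under some member of $\mathcal P$. ∎
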